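\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Scaling Limit of\\ Constant-Stepsize SGD at Flat Minima}
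\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex objective whose minimum is flat of order $m\ge2$, stochastic gradient descent (SGD) with a constant stepsize $\alpha$ fluctuates on the scale $\alpha^{1/m}$. Zhang, Mao, and Mukherjee made this precise for Markovian noise and (sub)quadratic tails. They proved that the chain contracts in a weighted Wasserstein distance with factor $1-c\alpha^{m-1}$, and that its rescaled invariant law converges to the invariant law of
\[
dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t .
\]
We give short proofs of both theorems under the original assumptions.

The contraction comes from one drift inequality toward a set on which the curvature is at least of order $\alpha^{m-2}$. For the scaling limit, we view the rescaled iterates as an Euler scheme driven by the accumulated noise. That noise converges to a Brownian motion, and the limiting equation forgets its initial condition along every driving path. No generator calculation or It\^o calculus is needed. The argument also shows that the scaling limit holds without the tail and noise nondegeneracy assumptions.
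\end{abstract}

\tableofcontents

\section{Introduction}

When stochastic gradient descent (SGD) is run with a fixed stepsize $\alpha$, the gradient noise is never averaged out, and the long-run error of the last iterate is described by an invariant law. Near a strongly convex minimum, this law has width $\sqrt\alpha$ and is asymptotically Gaussian \cite{KH81,Pflug86,CMM22}. If the Hessian vanishes like $\norm x^{m-2}$ with $m>2$, the restoring force is weaker, and both the width and the shape of the law change.

Zhang, Mao, and Mukherjee~\cite{ZMM} analyzed this regime for the recursion
\[
X_{n+1}=X_n-\alpha\{h(X_n)+g(X_n,\xi_{n+1})\},\qquad h=\nabla H,
\]
where $(\xi_n)$ is a contractive Markov chain and $H$ grows like $\norm x^\beta$ at infinity, $1\le\beta\le2$. Their Theorem~2.7 constructs the invariant law through a Wasserstein contraction with factor $1-c\alpha^{m-1}$. Their Theorem~2.13 finds the limit of that law on the scale $\alpha^{1/m}$. The original proofs pass through thirty auxiliary statements. This paper derives both theorems, with no added assumption, from seven short lemmas. No result of \cite{ZMM} is used without proof.

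\paragraph{Challenges and main contributions.}
At fixed $\alpha$, the obstacle is that curvature disappears at the minimizer and possibly at infinity. However, a contraction factor $1-c\alpha^{m-1}$ only calls for curvature of order $\alpha^{m-2}$. Near the minimizer, this much curvature is present outside a ball of radius of order $\alpha$, and the noise can carry the iterate out of such a ball in a single step. A cutoff function of the ball therefore serves as a Lyapunov function, in the same way for every $m>2$.

For the scaling limit, the obstacle is that the noise depends on the iterate and is correlated with it. We prove a functional central limit theorem for the accumulated noise before looking at the dynamics. Co-coercivity shows that the state-dependent part $g(X_{n-1},\xi_n)-g(0,\xi_n)$ has size $O(\sqrt\alpha)$. Its conditional mean, given the state $O(\log(1/\alpha))$ steps earlier, has size $O(\alpha\log(1/\alpha))$. These two bounds make it negligible. The rest of the proof is essentially deterministic: Euler's method converges, and solutions of a monotone equation driven by the same path approach each other. Since this holds path by path, we never have to show that the iterate and the noise become independent. Existence and uniqueness of the invariant law of the diffusion follow at the same time.

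Table~\ref{tab:compare} lists the steps that are replaced. As a by-product, four of the original assumptions can be dropped from the scaling limit (Proposition~\ref{prop:fewer}).

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.30\textwidth}}
\toprule
Step & In \cite{ZMM} & Here\\
\midrule
Weight near $0$ & cusp of fixed radius, with separate analyses for $m\le3$ and $m>3$ & cutoff of radius $O(\alpha)$\\[2pt]
Tail weight & truncation of the noise and overshoot estimates & two scalar inequalities\\[2pt]
Moment bound & a priori second moments, separately for $\beta=2$ and $\beta<2$ & one telescoping sum\\[2pt]
Markovian noise & H\"older estimates for an $x$-dependent Poisson equation; decorrelation lemmas & Poisson equation at $x=0$; a time lag\\[2pt]
Identification of the limit & perturbed generator expansion; Echeverr\'ia's criterion & martingale invariance principle; Euler's method\\[2pt]
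Invariant law of the diffusion & separate existence, moment, and uniqueness arguments & consequence of the convergence proof\\
\bottomrule
\end{tabular}
\caption{Where the two proofs differ.}
\label{tab:compare}
\end{table}

\paragraph{Related literature.}
Chen, Mou, and Maguluri~\cite{CMM22} observed the non-Gaussian scaling numerically for a quartic objective. Wang et al.~\cite{Wang26} obtained a quantitative one-dimensional version, conditional on two conjectures. To our knowledge, \cite{ZMM} contains the only earlier proof of the theorems below. We keep several of its ingredients: the directional contraction estimate and its lifting to the path metric (Lemmas~\ref{lem:step} and~\ref{lem:lift}), an exponential tail weight combined with a correction at the minimizer, a corrected quadratic Lyapunov function, and the monotonicity of the limiting drift. Subquadratic tails with $m=2$ were treated earlier in \cite{ZHCX25}.

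The weighted path metric is that of Qu, Blanchet, and Glynn~\cite{QBG}, and related weighted contraction criteria go back to Steinsaltz~\cite{Steinsaltz}. Adding a small multiple of a Lyapunov function to the constant weight is the device used by Hairer and Mattingly~\cite{HM11} to prove Harris' theorem.

The tools for the scaling limit are also classical. The martingale approximation is Gordin's~\cite{Gordin}. Process-level limits for constant-stepsize algorithms were developed by Kushner and Huang~\cite{KH81}. Conditioning on the state one mixing time earlier is standard in the analysis of temporal-difference learning \cite{BRS18,SY19}. Continuous solution maps and the passage from process limits to stationary limits are familiar in queueing theory \cite{PTW07,GZ06}.

Among recent papers on the scale $\sqrt\alpha$, Keslin and Wu~\cite{KW26} use a solution map for linearized SGD, Zhang and Xie~\cite{ZX26} reduce multiplicative Markovian noise to additive noise for contractive mean operators, and Seo~\cite{Seo26} combines a finite-horizon Gaussian approximation with strong convexity. These arguments rely on a nondegenerate restoring force, which is absent when $m>2$.

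\paragraph{Organization.}
Section~\ref{sec:results} gives the assumptions and the theorems. Section~\ref{sec:proofs} states the lemmas and deduces the theorems from them. Appendices~\ref{app:fixed} and~\ref{app:scaling} prove the lemmas. Appendix~\ref{app:fewer}, which is not needed for either theorem, proves Proposition~\ref{prop:fewer}.

\section{Main results}
\label{sec:results}

Let $H:\R^d\to\R$ be the objective and $h=\nabla H$. The driving chain lives on a closed convex set $\Xi\subseteq\R^{d_\Xi}$. Given i.i.d.\ innovations $U,U_1,U_2,\dots$ and measurable maps $\Phi$ and $g$, set $\sG(x,\xi):=h(x)+g(x,\xi)$ and
\begin{equation}\label{eq:sgd}
\xi_{n+1}=\Phi(\xi_n,U_{n+1}),\qquad X_{n+1}=X_n-\alpha\sG(X_n,\xi_{n+1}).
\end{equation}
The pair $Z_n=(X_n,\xi_n)$ is a Markov chain on $\mathsf Z:=\R^d\times\Xi$, with kernel $P_\alpha$. One step from a fixed state $(x,\xi)$ is written
\[
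\xi^+:=\Phi(\xi,U),\qquad x^+:=x-\alpha\sG(x,\xi^+),\qquad F_U(x,\xi):=(x^+,\xi^+).
\]

\subsection{Geometric ergodicity in Wasserstein distance}

\begin{definition}
Put $\abs{(x,\xi)}_\alpha:=\norm x+\alpha^{-1}\norm\xi$. For a continuous $V:\mathsf Z\to[1,\infty)$, let
\[
d_{V,\alpha}(z,z'):=\inf_\gamma\int_0^1V(\gamma(t))\,\abs{\dot\gamma(t)}_\alpha\,dt,
\]
where $\gamma$ ranges over absolutely continuous paths in $\mathsf Z$ from $z$ to $z'$. We write $W_{V,\alpha}$ for the Wasserstein--1 distance with this cost, and $\mathcal P_1(\mathsf Z,d_{V,\alpha})$ for the laws with a finite first moment in this metric.
\end{definition}

The assumptions and their labels are those of \cite{ZMM}. Conditions on the conditional mean of $g$ are written equivalently in terms of $\sG$. Named constants are positive unless a range is given, and $\norm x^0:=1$.

\begin{assumption}[Objective function]\label{ass:H}
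Let $m\ge2$ and $1\le\beta\le2$.
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=3.4em]
\item $H$ is convex, of class $C^2$, and minimized at $0$.
\item For $\norm x\le R_H$, we have $\nabla^2H(x)\succeq c_{\rm in}\norm x^{m-2}I_d$ and $\norm{h(x)}\le C_{\rm in}\norm x^{m-1}$.
\item Let $\norm x\ge R_H$. If $\beta=2$, then $\nabla^2H(x)\succeq c_{\rm out}I_d$. If $\beta<2$, then $\ip x{h(x)}\ge c_{\rm out}\norm x^\beta$ and $\norm{h(x)}\le C_{\rm out}\norm x^{\beta-1}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Stochastic update]\label{ass:N}
The following hold for all $x,y\in\R^d$, all $\xi,\eta\in\Xi$, and all values $u$ of the innovation.
\begin{enumerate}[label=\textbf{(N\arabic*)},leftmargin=3.4em]
\item $\norm{\Phi(\xi,u)-\Phi(\eta,u)}\le L_\Phi(u)\norm{\xi-\eta}$, where $L_\Phi$ is measurable, $0\le L_\Phi\le1$, and $\E L_\Phi(U)\le\rho$ for some $\rho\in(0,1)$.
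\item $\norm{g(x,\Phi(\xi,u))-g(x,\Phi(\eta,u))}\le L_{g,\Phi}\norm{\xi-\eta}$.
\item For some $\xi_\star\in\Xi$, both $\Phi(\xi_\star,U)$ and $g(0,\Phi(\xi_\star,U))$ are integrable. (For $\beta<2$, the second requirement is implied by (N5).)
\item If $\beta<2$ and $\norm x\ge R_H$, then $\E\ip x{\sG(x,\xi^+)}\ge c_{\rm diss}\norm x^\beta$.
\item If $\beta<2$, then $\sup_{x,\xi}\E\exp\{\lambda_0\norm{g(x,\xi^+)}/(1+\norm x^{\beta-1})\}<\infty$.
\item If $m>2$, then $\PP(\norm{g(0,\xi^+)}\ge\varepsilon_g)\ge p_g$.
\item The map $\sG(\cdot,\xi)$ is $C^1$, and for some $L\ge1$ and $\theta\in[0,1)$,
\begin{align}
\norm{\sG(x,\xi)-\sG(y,\xi)}^2&\le L\ip{x-y}{\sG(x,\xi)-\sG(y,\xi)},\label{eq:coco}\\
\E\ip{x-y}{\sG(x,\xi^+)-\sG(y,\xi^+)}&\ge(1-\theta)\ip{x-y}{h(x)-h(y)}.\label{eq:mean}
\end{align}
\end{enumerate}
\end{assumption}

\begin{theorem}[{Geometric ergodicity; \cite[Theorem 2.7]{ZMM}}]\label{thm:erg}
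Under Assumptions~\ref{ass:H} and~\ref{ass:N}, there are $\alpha_0>0$ and $c\in(0,1)$ with the following property. For each $\alpha\in(0,\alpha_0]$ there is a continuous $V_\alpha:\mathsf Z\to[1,\infty)$ such that
\[
W_{V_\alpha,\alpha}(\mu P_\alpha^n,\nu P_\alpha^n)\le(1-c\alpha^{m-1})^n\,W_{V_\alpha,\alpha}(\mu,\nu),\qquad n\ge0,
\]
whenever the right-hand side is finite. The kernel $P_\alpha$ has exactly one invariant law $\pi_\alpha$. It belongs to $\mathcal P_1(\mathsf Z,d_{V_\alpha,\alpha})$, and $\mu P_\alpha^n\Rightarrow\pi_\alpha$ for every law $\mu$.
\end{theorem}

\subsection{Small-stepsize scaling limit}

The driving chain evolves autonomously. By Theorem~\ref{thm:erg}, the $\Xi$-marginal of $\pi_\alpha$ is invariant for it and attracts every initial law. This marginal is therefore the unique invariant law $\pi_\Xi$ of the driving chain, and does not depend on $\alpha$.

\begin{assumption}[Local expansion and centering]\label{ass:S}
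In addition to the above, the following hold.
\begin{enumerate}[leftmargin=3.4em]
\item[\textbf{(H4)}] As $x\to0$, we have $h(x)=h_0(x)+o(\norm x^{m-1})$, where $h_0=\nabla H_0$ for a convex $H_0\in C^2(\R^d)$ that is homogeneous of degree $m$.
\item[\textbf{(N8)}] $\int g(x,\xi)\,\pi_\Xi(d\xi)=0$ for all $x$, and $\int(\norm{g(0,\xi)}^2+\norm{\xi-\xi_\star}^2)\,\pi_\Xi(d\xi)<\infty$.
\end{enumerate}
\end{assumption}

With $\xi_0\sim\pi_\Xi$, the asymptotic covariance of the noise at the minimizer is
\begin{equation}\label{eq:Sigma}
\Sigma:=\Gamma_0+\sum_{k\ge1}(\Gamma_k+\Gamma_k^\top),\qquad\Gamma_k:=\E[g(0,\xi_0)g(0,\xi_k)^\top].
\end{equation}
By Lemma~\ref{lem:gordin}, this is a well-defined positive semidefinite matrix. It may be singular. Let $B$ be a standard Brownian motion in $\R^d$.

\begin{theorem}[{Scaling limit; \cite[Theorem 2.13]{ZMM}}]\label{thm:scale}
Under Assumptions~\ref{ass:H}, \ref{ass:N}, and~\ref{ass:S}, the diffusion
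\begin{equation}\label{eq:sde}
dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t
\end{equation}
has a unique invariant law $\nu_\infty$. If $(X^{(\alpha)}_\infty,\xi^{(\alpha)}_\infty)\sim\pi_\alpha$, then $\alpha^{-1/m}X^{(\alpha)}_\infty\Rightarrow\nu_\infty$ as $\alpha\downarrow0$.
\end{theorem}

Our proof uses neither the weight nor the rate in Theorem~\ref{thm:erg}. A qualitative argument can take the place of that theorem, which gives the following extension.

\begin{proposition}\label{prop:fewer}
Assume only \textup{(H1), (H2), (H4), (N1)--(N3), (N7)}, and \textup{(N8)}. Then $P_\alpha$ has a unique invariant law $\pi_\alpha$ for all small $\alpha$, and the conclusion of Theorem~\ref{thm:scale} holds.
\end{proposition}

\section{Proofs of the main results}
\label{sec:proofs}

Throughout, $\alpha\le1/(3L)$ is sufficiently small. The constants $c,C>0$ may vary between occurrences, but do not depend on $\alpha$ or on the state. Assumptions~\ref{ass:H} and~\ref{ass:N} are in force in Section~\ref{sec:fixed}, and Assumption~\ref{ass:S} is added in Section~\ref{sec:scaling}.

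\subsection{Analysis at a constant stepsize}
\label{sec:fixed}

For a state $(x,\xi)$ and a unit vector $v$, one step stretches the direction $v$ by the random factor
\[
J:=\norm{(I_d-\alpha\nabla_x\sG(x,\xi^+))v}.
\]

\begin{lemma}\label{lem:step}
For each $\zeta\in\Xi$, the map $\sG(\cdot,\zeta)$ is $L$-Lipschitz and $x\mapsto x-\alpha\sG(x,\zeta)$ is nonexpansive. Moreover,
\[
J\le1,\qquad\E J\le1-\tfrac12\alpha(1-\theta)\ip v{\nabla^2H(x)v}.
\]
\end{lemma}

The next lemma reduces the theorem to pointwise inequalities for a weight depending only on $x$.

\begin{lemma}\label{lem:lift}
Let $V:\R^d\to[1,\infty)$ be continuous and let $q\in(0,1)$. Suppose that, for all $x,\xi,v$,
\begin{equation}\label{eq:criterion}
\E[JV(x^+)]\le qV(x),\qquad\E[(L_\Phi(U)+\alpha^2L_{g,\Phi})V(x^+)]\le qV(x),
\end{equation}
and that $\E\,d_{V,\alpha}(F_U(z_\star),z_\star)<\infty$ for $z_\star=(0,\xi_\star)$. Then the conclusions of Theorem~\ref{thm:erg} hold with weight $V$ and contraction factor $q$.
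\end{lemma}

There are two regions where curvature may be lacking. With $a:=\varepsilon_g/3$, they are
\[
D_{\rm in}:=\{\norm x<a\alpha\}\quad\text{if }m>2,\qquad D_{\rm out}:=\{\norm x>R_H\}\quad\text{if }\beta<2.
\]
Set $D_{\rm in}:=\varnothing$ if $m=2$ and $D_{\rm out}:=\varnothing$ if $\beta=2$. By (H2) and (H3),
\begin{equation}\label{eq:curved}
\nabla^2H\succeq c\alpha^{m-2}I_d\qquad\text{on }S:=\R^d\setminus(D_{\rm in}\cup D_{\rm out}).
\end{equation}
We use a Lyapunov function with one term for each region. Fix any $\kappa>0$, write $[x]:=(1+\norm x^2)^{1/2}$, and define
\[
T(x):=\exp(\kappa[x]^{2-\beta}),\qquad
\omega(x):=\min\Bigl\{1,\Bigl(2-\frac{\norm x}{a\alpha}\Bigr)_+\Bigr\},\qquad
\Lambda:=T+K\alpha\,\omega,
\]
with $\omega:=0$ if $m=2$. For $m>2$, the cutoff $\omega$ equals $1$ on $D_{\rm in}$ and vanishes for $\norm x\ge2a\alpha$.

\begin{lemma}\label{lem:drift}
There is $K>0$, independent of $\alpha$, such that for all $\xi\in\Xi$,
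\begin{align}
\E\abs{\Lambda(x^+)-\Lambda(x)}&\le C\alpha\Lambda(x),&&x\in\R^d,\label{eq:increment}\\
\E\Lambda(x^+)&\le(1-c\alpha)\Lambda(x),&&x\notin S.\label{eq:drift}
\end{align}
Also, $\E[\norm{x^+}T(x^+)]<\infty$ when $(x,\xi)=z_\star$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
We apply Lemma~\ref{lem:lift} to
\[
V_\alpha:=1+\delta\alpha^{m-2}\Lambda,
\]
where $\delta\in(0,1]$ is a constant chosen below. Since $J\le1$,
\[
\E[JV_\alpha(x^+)]-V_\alpha(x)\le(\E J-1)+\delta\alpha^{m-2}\{\E\Lambda(x^+)-\Lambda(x)\}.
\]
On $S$ we have $\Lambda\le C$, because either $S\subseteq\{\norm x\le R_H\}$ or $T$ is constant. By Lemma~\ref{lem:step}, \eqref{eq:curved}, and \eqref{eq:increment}, the right-hand side is at most $(-c+C\delta)\alpha^{m-1}$ there. Fix $\delta$ so that $C\delta\le c/2$. Off $S$, the right-hand side is at most $-c\delta\alpha^{m-1}\Lambda(x)$ by \eqref{eq:drift}. As $V_\alpha\le2\Lambda$ everywhere, the first inequality in \eqref{eq:criterion} holds with $q=1-c_0\alpha^{m-1}$ for some $c_0\in(0,1)$.

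By \eqref{eq:increment}, $\E\abs{V_\alpha(x^+)-V_\alpha(x)}\le C\alpha V_\alpha(x)$. Hence, by (N1), the second expectation in \eqref{eq:criterion} is at most $(\rho+C\alpha)V_\alpha(x)\le qV_\alpha(x)$.

Finally, $V_\alpha\le CT$, and $T$ is nondecreasing along rays. The broken line from $z_\star$ through $(0,\xi^+)$ to $F_U(z_\star)=(x^+,\xi^+)$ thus has weighted length at most $C\alpha^{-1}\norm{\xi^+-\xi_\star}+C\norm{x^+}T(x^+)$. This is integrable by (N3) and Lemma~\ref{lem:drift}.
\end{proof}

\begin{remark}
For fixed $\alpha$, both $V_\alpha$ and the weight in \cite{ZMM} are comparable to $\exp(\kappa\norm x^{2-\beta})$. With the same $\kappa$, the two metrics are therefore equivalent and give the same class $\mathcal P_1$ of initial laws.
\end{remark}

\subsection{Analysis of the scaling limit}
\label{sec:scaling}

We start with two consequences of (H2). At least half of the segment from $x$ to $y$ lies at distance $\norm{x-y}/4$ or more from the origin. Integrating the Hessian along the segment gives
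\begin{equation}\label{eq:monotone}
\ip{x-y}{h(x)-h(y)}\ge c\norm{x-y}^m,\qquad\norm x,\norm y\le R_H.
\end{equation}
Since $h(0)=0$ and $t\mapsto\ip x{h(tx)}$ is nondecreasing, it follows that
\begin{equation}\label{eq:coercive}
\ip x{h(x)}\ge c\norm x\min\{\norm x,R_H\}^{m-1},\qquad x\in\R^d.
\end{equation}

Let $Q$ be the kernel of the driving chain, let $g_x:=g(x,\cdot)$, and let $(\cF_n)$ be the natural filtration of $(Z_n)$. The first lemma is Gordin's decomposition of the noise at the minimizer.

\begin{lemma}\label{lem:gordin}
There is $R\in L^2(\pi_\Xi)$ such that
\begin{equation}\label{eq:mixing}
\norm{Q^kg_x(\xi)}\le\rho^kR(\xi),\qquad k\ge1,\ x\in\R^d,\ \xi\in\Xi.
\end{equation}
Thus $\chi:=\sum_{k\ge1}Q^kg_0$ belongs to $L^2(\pi_\Xi)$, and \eqref{eq:Sigma} converges absolutely. If the driving chain is stationary, then
\[
M_n:=g_0(\xi_n)+\chi(\xi_n)-\chi(\xi_{n-1})
\]
is a stationary ergodic sequence of $(\cF_n)$-martingale differences with covariance $\Sigma$.
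\end{lemma}

Write $\Delta_n:=\sG(X_{n-1},\xi_n)-\sG(0,\xi_n)$, so that $X_n=X_{n-1}-\alpha\{\Delta_n+g_0(\xi_n)\}$. For the rest of this section, $(Z_n)_{n\in\mathbb Z}$ is the stationary chain with marginal $\pi_\alpha$.

\begin{lemma}\label{lem:moment}
In stationarity, $\E\ip{X_0}{h(X_0)}+\E\norm{h(X_0)}^2+\E\norm{\Delta_1}^2\le C\alpha$.
\end{lemma}

Now rescale space and time by setting
\[
\tau:=\alpha^{2-2/m},\qquad Y_n^\alpha:=\alpha^{-1/m}X_n,\qquad h_\alpha(y):=\tau^{-1/2}h(\alpha^{1/m}y).
\]
Then \eqref{eq:sgd} becomes
\begin{equation}\label{eq:euler}
Y^\alpha_n=Y^\alpha_0+w_\alpha(n\tau)-\tau\sum_{k=0}^{n-1}h_\alpha(Y^\alpha_k),\qquad
w_\alpha(n\tau):=-\sqrt\tau\sum_{k=1}^ng(X_{k-1},\xi_k).
\end{equation}
Linear interpolation makes $w_\alpha$ a random element of $\mathcal C:=C([0,\infty),\R^d)$, which carries the topology of locally uniform convergence.

\begin{lemma}\label{lem:noise}
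As $\alpha\downarrow0$, we have $w_\alpha\Rightarrow\Sigma^{1/2}B$ in $\mathcal C$.
\end{lemma}

The last lemma is deterministic. For $f\in\mathcal C$, consider an integral equation and its Euler scheme:
\begin{equation}\label{eq:integral}
y(t)=f(t)-\int_0^th_0(y(s))\,ds,\qquad y_n=f(n\tau)-\tau\sum_{k=0}^{n-1}h_\alpha(y_k).
\end{equation}
Put $\Psi_t(f):=y(t)$ and $\Psi^\alpha_t(f):=y_{\lfloor t/\tau\rfloor}$.

\begin{lemma}\label{lem:flow}
The integral equation has a unique global solution for every $f\in\mathcal C$. For $t>0$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{\Psi_t(b+f)-\Psi_t(b'+f)}\le\min\{\norm{b-b'},\,C(\norm{b-b'}^2/t)^{1/m}\}$ for all $b,b'\in\R^d$.
\item If $f_\alpha\to f$ in $\mathcal C$ along a sequence $\alpha\downarrow0$, then $\Psi^\alpha_t(f_\alpha)\to\Psi_t(f)$.
\end{enumerate}
\end{lemma}

In particular, $\Psi_t$ is Borel, being a pointwise limit of continuous maps. These four lemmas are proved in Appendix~\ref{app:scaling}.

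\begin{proof}[Proof of Theorem~\ref{thm:scale}]
By Lemma~\ref{lem:flow}, the unique solution of \eqref{eq:sde} started at $b$ is $\Psi_t(b+\Sigma^{1/2}B)$. Its transition semigroup $(\mathsf P_t)$ preserves bounded Lipschitz functions, by part (i).

Lemma~\ref{lem:moment}, \eqref{eq:coercive}, and Markov's inequality give $\PP(\norm{Y_0^\alpha}>r)\le Cr^{-m}$ as soon as $r\alpha^{1/m}\le R_H$. Together with Lemma~\ref{lem:noise}, this shows that every sequence $\alpha\downarrow0$ has a subsequence along which
\[
(Y^\alpha_0,w_\alpha)\Rightarrow(Y,w),\qquad w\stackrel d=\Sigma^{1/2}B.
\]
Let $\nu$ be the law of $Y$. We do not need $Y$ and $w$ to be independent.

By \eqref{eq:euler} and stationarity, $\Psi^\alpha_t(Y^\alpha_0+w_\alpha)=Y^\alpha_{\lfloor t/\tau\rfloor}$ has the law of $Y^\alpha_0$. Skorokhod's representation theorem and Lemma~\ref{lem:flow}(ii) then give
\[
\Psi_t(Y+w)\sim\nu\qquad\text{for every }t>0.
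\]
For fixed $b$, the variable $\Psi_t(b+w)$ has law $\mathsf P_t(b,\cdot)$. By Lemma~\ref{lem:flow}(i), its distance from $\Psi_t(Y+w)$ tends to zero as $t\to\infty$. Hence
\begin{equation}\label{eq:attract}
\mathsf P_t(b,\cdot)\Rightarrow\nu\quad\text{as }t\to\infty,\qquad\text{for every }b\in\R^d.
\end{equation}

The left-hand side of \eqref{eq:attract} does not depend on the subsequence, so $Y^\alpha_0\Rightarrow\nu$ as $\alpha\downarrow0$. Letting $t\to\infty$ in $\delta_0\mathsf P_{t+s}=(\delta_0\mathsf P_t)\mathsf P_s$ shows that $\nu$ is invariant. If $\mu$ is any invariant law, then $\mu=\mu\mathsf P_t\Rightarrow\nu$ by \eqref{eq:attract} and dominated convergence, so $\mu=\nu$.
\end{proof}

\section{Conclusion}

The two theorems concern different length scales. The factor $1-c\alpha^{m-1}$ comes from the curvature at distance $\alpha$ from the minimizer, which the noise reaches in one step. The scaling limit lives at distance $\alpha^{1/m}$, where the noise is asymptotically additive and monotonicity determines the limit. The tail exponent and the nondegeneracy of the noise matter only for the first theorem.

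Like \cite{ZMM}, we obtain no rate in Theorem~\ref{thm:scale}. The reduction to additive noise in \eqref{eq:remainder} is quantitative, but a rate would also need a quantitative form of (H4) and of the invariance principle. We have not revisited the coordinate-separable corollaries or the applications in \cite{ZMM}.

\appendix

\section{Constant-stepsize contraction}
\label{app:fixed}

\subsection{Proof of Lemma~\ref{lem:step}}

The Lipschitz bound follows from \eqref{eq:coco} and Cauchy--Schwarz. Expanding the square and using \eqref{eq:coco} with $\alpha L\le1$ gives
\begin{equation}\label{eq:nonexp}
\norm{x-y-\alpha\{\sG(x,\zeta)-\sG(y,\zeta)\}}^2
\le\norm{x-y}^2-\alpha\ip{x-y}{\sG(x,\zeta)-\sG(y,\zeta)}.
\end{equation}
The inner product is nonnegative, which proves nonexpansiveness. Put $A:=\nabla_x\sG(x,\xi^+)$. Taking $y=x+tv$, dividing by $t^2$, and letting $t\to0$ gives $J^2\le1-\alpha\ip v{Av}\le1$. Hence $J\le(1+J^2)/2\le1-\frac\alpha2\ip v{Av}$. The same limit in \eqref{eq:mean}, justified by dominated convergence, gives $\E\ip v{Av}\ge(1-\theta)\ip v{\nabla^2H(x)v}$. \qed

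\subsection{Proof of Lemma~\ref{lem:lift}}

Write $\mathsf d:=d_{V,\alpha}$, and let $\gamma(t)=(x(t),\xi(t))$ be an absolutely continuous path from $z$ to $z'$. Each $F_u$ is Lipschitz by Lemma~\ref{lem:step}, (N1), and (N2), so $F_u\circ\gamma$ is absolutely continuous. Varying $x$ first and $\xi$ second, we obtain for almost every $t$
\[
\abs{(F_u\circ\gamma)'}_\alpha\le\norm{(I_d-\alpha\nabla_x\sG(x,\Phi(\xi,u)))\dot x}+(L_\Phi(u)+\alpha^2L_{g,\Phi})\,\alpha^{-1}\norm{\dot\xi}.
\]
Multiply by $V(F_u(\gamma(t)))$, integrate in $t$, and average over $u$. Tonelli's theorem and \eqref{eq:criterion} bound $\E\,\mathsf d(F_U(z),F_U(z'))$ by $q$ times the weighted length of $\gamma$. Thus
\[
\E\,\mathsf d(F_U(z),F_U(z'))\le q\,\mathsf d(z,z').
\]
Applying the same map $F_U$ to both components of a coupling gives the Wasserstein contraction.

The ratio $\mathsf d(z,z')/\abs{z-z'}_\alpha$ lies between $1$ and the maximum of $V$ on the segment from $z$ to $z'$. So $\mathsf d$ is complete and induces the Euclidean topology. Consequently $(\mathcal P_1(\mathsf Z,\mathsf d),W_{V,\alpha})$ is complete, and convergence in it implies weak convergence \cite[Theorems 6.9 and 6.18]{Villani}. The kernel $P_\alpha$ maps this space to itself, because $\E\,\mathsf d(F_U(z),z_\star)\le q\,\mathsf d(z,z_\star)+\E\,\mathsf d(F_U(z_\star),z_\star)$. Banach's theorem gives a fixed point $\pi_\alpha$ with $\delta_zP_\alpha^n\Rightarrow\pi_\alpha$ for all $z$. By dominated convergence, $\mu P_\alpha^n\Rightarrow\pi_\alpha$ for every law $\mu$, so there is no other invariant law. \qed

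\subsection{Proof of Lemma~\ref{lem:drift}}

\emph{The tail term.} We first show that
\begin{equation}\label{eq:T}
\E\abs{T(x^+)-T(x)}\le C\alpha T(x)\ \text{ on }\R^d,\qquad
\E T(x^+)\le(1-c\alpha)T(x)\ \text{ on }D_{\rm out},
\end{equation}
together with the last assertion of the lemma. If $\beta=2$, then $T$ is constant and $D_{\rm out}$ is empty, and the last assertion follows from (N3).

Let $\beta<2$, and put
\[
N:=[x]^{1-\beta}\norm{\sG(x,\xi^+)},\qquad\Theta:=[x^+]^{2-\beta}-[x]^{2-\beta}.
\]
Then $T(x^+)=e^{\kappa\Theta}T(x)$. By (H2), (H3), and (N5), $\E e^{\lambda_0N/2}\le C$ uniformly in $(x,\xi)$. For $t>0$ and $0\le p\le1$, we have $\abs{t^p-1}\le\abs{t-1}$ and $t^p-1\le p(t-1)$. Use the first with $t=[x^+]/[x]$ and $p=2-\beta$, and the second with $t=[x^+]^2/[x]^2$ and $p=1-\beta/2$. Since $[\,\cdot\,]$ is $1$-Lipschitz and at least $1$, this gives
\[
\abs\Theta\le\alpha N,\qquad
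\Theta\le-(2-\beta)\alpha[x]^{-\beta}\ip x{\sG(x,\xi^+)}+\alpha^2N^2.
\]
The first bound and $\abs{e^s-1-s}\le s^2e^{\abs s}$ yield $\E\abs\Theta\le C\alpha$ and $\E\abs{e^{\kappa\Theta}-1-\kappa\Theta}\le C\alpha^2$. On $D_{\rm out}$ we have $\norm x\ge c[x]$, so the second bound and (N4) yield $\E\Theta\le-c\alpha$. This proves \eqref{eq:T}. At $x=0$, we have $\norm{x^+}T(x^+)\le\alpha Ne^{\kappa+\kappa\alpha N}$, which is integrable.

\emph{The cutoff.} Since $0\le\omega\le1\le T$, \eqref{eq:increment} follows from \eqref{eq:T} for any fixed $K$. If $m=2$, so does \eqref{eq:drift}. Let $m>2$.

For $x\in D_{\rm in}$, nonexpansiveness gives $\norm{x^++\alpha g(0,\xi^+)}\le\norm x<a\alpha$. By (N6), with probability at least $p_g$ we have $\norm{g(0,\xi^+)}\ge3a$, and then $\norm{x^+}\ge2a\alpha$. Thus $\E\omega(x^+)-\omega(x)\le-p_g$. As $T$ is bounded on $D_{\rm in}$, \eqref{eq:T} gives
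\[
\E\Lambda(x^+)-\Lambda(x)\le(C_1-Kp_g)\alpha,
\]
with $C_1$ independent of $K$. Take $K:=(C_1+1)/p_g$. Since $\Lambda\le C$ on $D_{\rm in}$, \eqref{eq:drift} holds there.

For $x\in D_{\rm out}$, the event $\omega(x^+)>0$ forces $\norm{x^+-x}\ge\norm x/2$, and hence $\alpha N\ge\norm x/(2[x])\ge c$. By Markov's inequality, $K\alpha\,\E\omega(x^+)\le C\alpha^2$. This is absorbed by the decrease in \eqref{eq:T}. \qed

\section{Scaling-limit estimates}
\label{app:scaling}

By (N8), $h(x)=\int\sG(x,\zeta)\,\pi_\Xi(d\zeta)$. Averaging the Lipschitz bound on $\sG$, and averaging \eqref{eq:coco} with Jensen's inequality, we get
\begin{equation}\label{eq:averaged}
\norm{g(x,\zeta)-g(y,\zeta)}\le2L\norm{x-y},\qquad\norm{h(x)}^2\le L\ip x{h(x)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gordin}}

Run two driving chains with the same innovations, from $\xi_0=\xi$ and from $\eta_0\sim\pi_\Xi$. Using (N8), then (N2) for the last step and (N1) for the earlier steps,
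\[
\norm{Q^kg_x(\xi)}\le\E\norm{g_x(\xi_k)-g_x(\eta_k)}\le L_{g,\Phi}\,\rho^{k-1}\int\norm{\xi-\eta}\,\pi_\Xi(d\eta).
\]
This is \eqref{eq:mixing}, with $R\in L^2(\pi_\Xi)$ by (N8). Since $\Gamma_k=\int g_0(Q^kg_0)^\top d\pi_\Xi$, the series \eqref{eq:Sigma} converges absolutely.

We have $Q(g_0+\chi)=\chi$ in $L^2(\pi_\Xi)$. So $M_n$ is $(g_0+\chi)(\xi_n)$ minus its conditional mean given $\cF_{n-1}$, and its covariance is
\[
\int\{(g_0+\chi)(g_0+\chi)^\top-\chi\chi^\top\}\,d\pi_\Xi
=\int\{g_0g_0^\top+g_0\chi^\top+\chi g_0^\top\}\,d\pi_\Xi=\Sigma.
\]
A stationary Markov chain whose kernel has only one invariant law is ergodic \cite[Chapter 4]{BH22}. Hence $(\xi_n)$ is ergodic, and so is $(M_n)$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $\psi(x,\xi):=\E\ip x{\sG(x,\xi^+)-\sG(0,\xi^+)}$. The integrand is continuous in $(x,\xi)$ and lies in $[0,L\norm x^2]$, so $\psi$ is continuous and nonnegative. By (N7),
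\begin{equation}\label{eq:psi}
(1-\theta)\ip x{h(x)}\le\psi(x,\xi),\qquad\E[\norm{\Delta_n}^2\mid\cF_{n-1}]\le L\psi(Z_{n-1}).
\end{equation}
In view of \eqref{eq:averaged}, it suffices to prove $\int\psi\,d\pi_\alpha\le C\alpha$.

For this proof only, start the chain from $X_0=0$ and $\xi_0\sim\pi_\Xi$. Since $\norm{\Delta_n}\le L\norm{X_{n-1}}$, each $X_n$ is square integrable. The corrected iterate $\widehat X_n:=X_n-\alpha\chi(\xi_n)$ satisfies $\widehat X_n=\widehat X_{n-1}-\alpha(\Delta_n+M_n)$, and $M_n$ is orthogonal to $\widehat X_{n-1}$. Therefore
\begin{align*}
\E\norm{\widehat X_n}^2-\E\norm{\widehat X_{n-1}}^2
&=-2\alpha\E\psi(Z_{n-1})+2\alpha^2\E\ip{\chi(\xi_{n-1})}{\Delta_n}+\alpha^2\E\norm{\Delta_n+M_n}^2\\
&\le-2\alpha\E\psi(Z_{n-1})+3\alpha^2\E\norm{\Delta_n}^2+C\alpha^2\\
&\le-\alpha\E\psi(Z_{n-1})+C\alpha^2,
\end{align*}
where the last line uses \eqref{eq:psi} and $3\alpha L\le1$. Summing over $n$ gives
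\begin{equation}\label{eq:cesaro}
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E\psi(Z_k)\le C\alpha.
\end{equation}
By Theorem~\ref{thm:erg}, $Z_k\Rightarrow\pi_\alpha$. Hence $\int\psi\,d\pi_\alpha\le\liminf_k\E\psi(Z_k)\le C\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix $t>0$ and let $N:=\lceil t/\tau\rceil$. Constants may now depend on $t$. With $r_k:=g(X_{k-1},\xi_k)-g(0,\xi_k)$,
\[
-w_\alpha(n\tau)=\sqrt\tau\sum_{k=1}^nM_k+\sqrt\tau\{\chi(\xi_0)-\chi(\xi_n)\}+\sqrt\tau\sum_{k=1}^nr_k.
\]

\emph{The first two terms.} The laws of the sequences $(M_k)$ and $(\chi(\xi_k))$ do not depend on $\alpha$. For identically distributed square-integrable $\zeta_k$ and any $b>0$,
\[
\E\max_{1\le k\le N}\norm{\zeta_k}^2\le b+N\,\E[\norm{\zeta_1}^2\1_{\{\norm{\zeta_1}^2>b\}}],
\]
so this expectation is $o(N)$. Consequently, both $\sqrt\tau\max_{0\le k\le N}\norm{\chi(\xi_k)}$ and $\sqrt\tau\max_{1\le k\le N}\norm{M_k}$ tend to zero in $L^2$. This disposes of the second term.

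For the first term we use the martingale functional central limit theorem (\cite[Theorem 7.1.4]{EK86}, \cite[Theorem 2.1(i)]{Whitt07}). It states that $\R^d$-valued martingales started at zero converge weakly in Skorokhod space to $\Sigma^{1/2}B$ provided that, for each $s>0$, their largest jump on $[0,s]$ tends to zero in mean and their quadratic covariation at time $s$ tends to $s\Sigma$ in probability. For $s\mapsto\sqrt\tau\sum_{1\le k\le s/\tau}M_k$, we have just checked the first condition, and the second is Birkhoff's ergodic theorem. Since the jumps vanish, the linear interpolations converge in $\mathcal C$ to $\Sigma^{1/2}B$, whose law is symmetric.

\emph{The third term.} It remains to prove
\begin{equation}\label{eq:remainder}
\sqrt\tau\,\E\max_{n\le N}\Bigl\lVert\sum_{k=1}^nr_k\Bigr\rVert\le C\alpha^{1/m}\log(1/\alpha).
\end{equation}
Since $r_k=\Delta_k-h(X_{k-1})$ and $X_k-X_{k-1}=-\alpha\{\Delta_k+g_0(\xi_k)\}$, Lemma~\ref{lem:moment} gives
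\[
\E\norm{r_k}^2\le C\alpha,\qquad\E\norm{X_k-X_{k-1}}\le C\alpha.
\]
Let $\ell:=\lceil\log\alpha/\log\rho\rceil$, so that $\rho^\ell\le\alpha$, and set $\bar r_k:=\E[r_k\mid\cF_{k-\ell}]$. By \eqref{eq:averaged}, replacing $X_{k-1}$ with $X_{k-\ell}$ changes $r_k$ by at most $C\ell\alpha$ in $L^1$. After this replacement, the conditional mean is $Q^\ell(g_x-g_0)(\xi_{k-\ell})$ evaluated at $x=X_{k-\ell}$. By \eqref{eq:mixing}, its norm is at most $2\alpha R(\xi_{k-\ell})$. Therefore $\E\norm{\bar r_k}\le C\ell\alpha$.

Along each residue class of $k$ modulo $\ell$, the variables $r_k-\bar r_k$ are martingale differences with second moments at most $C\alpha$. By Doob's inequality, each of the $\ell$ classes contributes at most $C\sqrt{N\alpha}$ to the expected maximum. So the left-hand side of \eqref{eq:remainder} is at most
\[
C\sqrt\tau\,\bigl(N\ell\alpha+\ell\sqrt{N\alpha}\bigr)\le C\ell\,(\alpha^{1/m}+\alpha^{1/2}).
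\]
Since $m\ge2$, this proves \eqref{eq:remainder}. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

The map $h_0$ is $C^1$. By (H4) and homogeneity, $h_\alpha\to h_0$ locally uniformly. Rescaling \eqref{eq:monotone} and letting $\alpha\downarrow0$ gives
\begin{equation}\label{eq:monotone0}
\ip{y-y'}{h_0(y)-h_0(y')}\ge c\norm{y-y'}^m,\qquad y,y'\in\R^d.
\end{equation}
In terms of $z=y-f$, the integral equation reads $\dot z=-h_0(z+f)$ with $z(0)=0$, and has a unique maximal solution. By \eqref{eq:monotone0}, $\frac d{dt}\norm z^2\le-2\ip z{h_0(f)}\le\norm z^2+\norm{h_0(f)}^2$, so the solution is global.

(i) The difference $v(t):=\Psi_t(b+f)-\Psi_t(b'+f)$ is $C^1$, and $\frac d{dt}\norm v^2\le-2c\norm v^m$ by \eqref{eq:monotone0}. Thus $\norm v$ is nonincreasing, and integration gives $2ct\norm{v(t)}^m\le\norm{b-b'}^2$.

(ii) Let $y$ solve the integral equation driven by $f$, and let $(y_n)$ be the scheme driven by $f_\alpha$. Take a closed ball $\mathcal B$ containing all points within distance $1$ of $y([0,t])$, and let $\lambda$ be a Lipschitz constant of $h_0$ on $\mathcal B$. Put $e_n:=\norm{y_n-y(n\tau)}$. If $n\tau\le t$ and $e_0,\dots,e_{n-1}\le1$, subtracting the two equations gives $e_n\le\eta_\alpha+\lambda\tau\sum_{k<n}e_k$, where
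\[
\eta_\alpha:=\sup_{[0,t]}\norm{f_\alpha-f}+t\sup_{\mathcal B}\norm{h_\alpha-h_0}
+t\lambda\sup_{\substack{s,s'\in[0,t]\\\abs{s-s'}\le\tau}}\norm{y(s)-y(s')}\longrightarrow0.
\]
Once $\eta_\alpha e^{\lambda t}\le1$, induction yields $e_n\le\eta_\alpha(1+\lambda\tau)^n\le\eta_\alpha e^{\lambda t}$ for all $n\le t/\tau$. Since $y$ is continuous, (ii) follows. \qed

\section{Removing the tail and nondegeneracy assumptions}
\label{app:fewer}

\begin{proof}[Proof of Proposition~\ref{prop:fewer}]
The fixed-point argument of Lemma~\ref{lem:lift}, applied to $\Phi$ with the Euclidean metric, shows from (N1) and (N3) that $\pi_\Xi$ exists and is unique. Apart from this, Section~\ref{sec:scaling} and Appendix~\ref{app:scaling} use the omitted assumptions only to obtain $\pi_\alpha$ and to pass from \eqref{eq:cesaro} to $\int\psi\,d\pi_\alpha\le C\alpha$.

By \eqref{eq:cesaro}, \eqref{eq:psi}, and \eqref{eq:coercive}, the Ces\`aro averages of the laws of $Z_k$ are tight. Each $F_u$ is continuous, so any weak limit point $\pi$ is invariant, and it satisfies $\int\psi\,d\pi\le C\alpha$. Only uniqueness remains.

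For small $\alpha$, this bound and \eqref{eq:coercive} show that $\pi$ gives positive mass to $\{\norm x\le R_H/2\}$. Every invariant law is a mixture of ergodic ones \cite[Chapter 4]{BH22}, so some ergodic invariant law $\pi'$ does too. Let $\pi''$ be any invariant law. Both have $\Xi$-marginal $\pi_\Xi$, so we can run chains $(X'_n,\xi_n)\sim\pi'$ and $(X''_n,\xi_n)\sim\pi''$ with a common driving chain. Put
\[
s_n:=\norm{X'_n-X''_n},\qquad b_n:=\ip{X'_n-X''_n}{h(X'_n)-h(X''_n)}\ge0.
\]
By \eqref{eq:nonexp}, $s_n$ is nonincreasing. By \eqref{eq:nonexp} and \eqref{eq:mean}, the conditional mean of $\alpha(1-\theta)\sum_nb_n$ given the initial states is at most $s_0^2$. Hence $b_n\to0$ almost surely.

By ergodicity, $\norm{X'_n}\le R_H/2$ infinitely often. At such times, apply \eqref{eq:monotone} to the initial piece of length $\min\{s_n,R_H/2\}$ of the segment from $X'_n$ to $X''_n$. With the monotonicity of $h$, this gives $b_n\ge c\min\{s_n,R_H/2\}^m$. Thus $s_n\to0$ almost surely, and $\pi''=\pi'$.
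\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BH22} M.~Bena\"im and T.~Hurth. \emph{Markov Chains on Metric Spaces: A Short Course}. Springer, 2022.

\bibitem{BRS18} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{Conference on Learning Theory}, 2018.

\bibitem{CMM22} Z.~Chen, S.~Mou, and S.~T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(1), 2022.

\bibitem{EK86} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{GZ06} D.~Gamarnik and A.~Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Ann. Appl. Probab.}, 16(1), 2006.

\bibitem{Gordin} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188, 1969.

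\bibitem{HM11} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{KW26} J.~Keslin and W.~B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.

\bibitem{KH81} H.~J. Kushner and H.~Huang. Asymptotic properties of stochastic approximations with constant coefficients. \emph{SIAM J. Control Optim.}, 19(1), 1981.

\bibitem{PTW07} G.~Pang, R.~Talreja, and W.~Whitt. Martingale proofs of many-server heavy-traffic limits for Markovian queues. \emph{Probab. Surv.}, 4, 2007.

\bibitem{Pflug86} G.~Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. \emph{SIAM J. Control Optim.}, 24(4), 1986.

\bibitem{QBG} Y.~Qu, J.~Blanchet, and P.~Glynn. Computable bounds on convergence of Markov chains in Wasserstein distance via contractive drift. arXiv:2308.10341.

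\bibitem{Seo26} J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

\bibitem{SY19} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{Conference on Learning Theory}, 2019.

\bibitem{Steinsaltz} D.~Steinsaltz. Locally contractive iterated function systems. \emph{Ann. Probab.}, 27(4), 1999.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wang26} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang, and S.~T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

\bibitem{Whitt07} W.~Whitt. Proofs of the martingale FCLT. \emph{Probab. Surv.}, 4:268--302, 2007.

\bibitem{ZMM} J.~Zhang, C.~Mao, and D.~Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

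\bibitem{ZHCX25} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and quantile regression. In \emph{ACM SIGMETRICS}, 2025.

\bibitem{ZX26} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

\end{thebibliography}

\end{document}
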